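# A Short Proof of the ML Asymptotics for Widely Separated Antenna Arrays under Smoothness and Identifiability Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Khomchuk, Blum and Bilik described the asymptotic behavior of maximum-likelihood (ML) estimation for a radar with $M_t$ transmitting arrays and $M_r$ receiving arrays of $L_r$ elements. We derive this behavior from one elementary lemma on Gaussian quadratic forms and a one-line change of measure. We assume a compact search region for the targets, smooth and uniformly independent steering vectors, and uniform identifiability. The original analysis leaves such conditions implicit.

For fixed $L_r$ and $M_tM_r\to\infty$, the target estimates are consistent and efficient under the stochastic model, and consistent but inefficient under the deterministic model with bounded reflectivities. For $L_r\to\infty$, the deterministic estimates are consistent and efficient, whether or not $M_tM_r$ stays finite. One original claim needs correction. For fixed $M_tM_r$ and $L_r\to\infty$, the stochastic estimator is inconsistent for the reflectivity covariance, but it is consistent for the target parameters under our conditions.

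**Index Terms**—Distributed arrays, MIMO radar, Cramér–Rao lower bound (CRLB), maximum likelihood, Gaussian quadratic forms.

## I. Introduction

A multiple-input multiple-output (MIMO) radar with widely separated antennas sees each target from several directions [2]. Replacing each antenna by an array adds coherent gain. Khomchuk, Blum and Bilik [1] computed the CRLB of such a radar for stochastic and for deterministic reflectivities. Their main conclusion is that ML estimation becomes consistent and efficient with many paths in the first model, and with long receiving arrays in the second.

The closest earlier results concern simpler configurations. Stoica and Nehorai [3], [4] treated one array with many snapshots and found the excess covariance of the deterministic estimator, an instance of the Neyman–Scott effect [5]. Viberg, Ottersten and Nehorai [6] treated one long array with finitely many snapshots. Renaux *et al.* [7] proved inefficiency of the stochastic estimator at high SNR. He, Blum and Haimovich [8] considered one target and many separated single antennas.

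The analysis in [1] uses two appendices for the bounds and four for separate laws of large numbers. Those laws hold at a fixed trial parameter, which does not by itself control the minimizer. Efficiency is then referred to standard theory, and inefficiency is inferred from the nuisance estimates. Rigorous tools for completing such arguments include Hoadley's theorem for non-identically distributed observations [9] and Spokoiny's general theory, which uses chaining [10]. The closest elementary argument we know is the one presented by Bachoc [11] for zero-mean Gaussian data and a fixed compact parameter set. It corresponds to one of the four cases considered here.

Our simplification is to stack all paths and use the single large parameter $n=M_tM_rL_r$. Every criterion is then a quadratic form in one Gaussian vector. This gives:

a) both CRLBs as least-squares residuals;

b) one lemma, based on one moment generating function, in place of the four laws of large numbers and the appeal to standard theory;

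c) one covariance formula for both deterministic regimes, with a relative excess over the CRLB of exact order $1/L_r$;

d) a corrected statement for the stochastic model with long arrays.

Items b)–d) use the smoothness and identifiability assumptions of Section II. The ingredients are classical. The projection view of the CRLB comes from [12], [13]. Localization followed by linearization is the usual method for ML estimators [9]–[11], and our change of measure is a quantitative form of the equivalent-measures argument in [11, Sec. 4.2]. No theorem on ML asymptotics and no result of [1] is used.

Section II gives the model and Section III the bounds. Section IV states and proves the theorem, with the lemma proved in Appendix A. Section V checks the assumptions for long linear arrays, and Section VI concludes.

## II. Signal Model

There are $Q$ targets with parameter vectors $\psi^q\in\mathbb R^P$, such as position and velocity, collected in $\psi$. Put
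$$M=M_tM_r,\qquad L=L_r,\qquad n=ML .$$
As in [1], orthogonal waveforms separate the $M$ paths, and $N$ time samples on path $m$ give
$$r_m=H_m(\psi)\alpha_m+e_m\in\mathbb C^{LN},\qquad LN>Q .$$
Column $q$ of $H_m$ is $h_m(\psi^q)=a_m(\psi^q)\otimes b_m(\psi^q)$. Here $a_m$ is the response of the receiving array, and $b_m$ is the delayed and Doppler-shifted waveform, including transmit gain and path loss. Stacking the paths gives
$$r=H(\psi)\alpha+e,\qquad H=\operatorname{diag}(H_1,\dots,H_M). \tag{1}$$

A star denotes the conjugate transpose, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We write $H^+=(H^*H)^{-1}H^*$ and $\Pi=I-HH^+$. A subscript $0$ marks true values, and $\mu=H_0\alpha_0$.

*Assumption 1 (Noise):* $e\sim\mathcal{CN}(0,\sigma^2I)$, with $\sigma^2>0$ unknown.

*Assumption 2.1 (Stochastic model):* The $\alpha_m$ are independent $\mathcal{CN}(0,A)$ vectors, independent of $e$, and $A_0\succ0$. The parameter is $\gamma=(\psi,A,\sigma^2)$. The covariance of $r$ is $R=H\mathbf AH^*+\sigma^2I$, where $\mathbf A=I_M\otimes A$.

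*Assumption 2.2 (Deterministic model):* The reflectivities are unknown constants whose true values are uniformly bounded. The parameter is $\gamma=(\psi,\alpha,\sigma^2)$.

For the asymptotics, take any sequence of radars with strictly increasing $n$, keeping $N,P,Q,\psi_0,A_0,\sigma_0^2$ fixed. Statements are for large $n$. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

The likelihood is maximized over $\psi$ in a fixed compact set $\Psi$ with $\psi_0$ in its interior, and over all $\sigma^2>0$ and all $A\succeq0$ or $\alpha$. The estimate $\hat\gamma$ is any measurable maximizer, or any admissible value if no maximizer exists.

Beams narrow as arrays grow, so we use the coordinates
$$u=S(\psi-\psi_0),\qquad I\preceq S\preceq L^CI .$$
We take $S=I$ when $L$ is fixed. Otherwise any real symmetric $S$ satisfying the assumptions below is allowed.

Let $U\subset\mathbb R^d$, with $d$ fixed, contain the ball $|u|\le c$ and lie in the ball $|u|\le n^C$. Call a matrix function on $U$ *regular* if, in operator norm,

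- it is bounded by $C$ and is $n^C$-Lipschitz on $U$;
- it has continuous derivatives up to order three, bounded by $C$, on $|u|\le c$.

Sums, products and bounded inverses of regular functions are regular.

*Assumption 3 (Smooth, independent steering vectors):* On $S(\Psi-\psi_0)$, the function $H/\sqrt L$ is regular and $H^*H\succeq cLI$.

Consequently $\Pi$ and $\sqrt L\,H^+$ are regular. In practice this assumption asks for smooth pulses and a search region in which targets do not merge.

*Assumption 4.1 (Identifiability from the covariance):* For all $\gamma$,
$$\|R(\gamma)-R_0\|_F^2\ge cn\min(1,|\gamma-\gamma_0|^2).$$

*Assumption 4.2 (Identifiability from the mean):* For all $\psi\in\Psi$,
$$\|\Pi(\psi)\mu\|^2\ge cn\min(1,|u|^2).$$

Each inequality combines the two usual requirements. Near the truth, the Fisher information divided by $n$ is uniformly nonsingular. Away from the truth, there are no asymptotic ambiguities.

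Assumptions 3, 4.1 and 4.2 are not stated in [1], but some such conditions are necessary. For example, share a fixed total energy among $M_t\to\infty$ transmitters, with $M_r$ and the array sizes fixed. Then $\|H_m\|^2=O(1/M_t)$. By (9) below, the Kullback–Leibler divergence between two values of $\psi$ in the stochastic model is $O(1/M_t)$, so no estimator is consistent.

## III. CRLB

This section needs only differentiable $H_m$ of rank $Q$ and a nonsingular Fisher matrix $\mathcal I$. A dot denotes differentiation along a real parameter direction $\dot\gamma$ whose $\psi$-component is $v$. For a complex Gaussian vector with mean $\eta$ and covariance $R$, the Fisher matrix is given by [14, Ch. 15]
$$\dot\gamma^T\mathcal I\dot\gamma=\|R^{-1/2}\dot RR^{-1/2}\|_F^2+2\|R^{-1/2}\dot\eta\|^2. \tag{2}$$
The inverse CRLB for $\psi$ is a Schur complement of $\mathcal I$. Its quadratic form at $v$ is therefore the minimum of (2) over the nuisance components of $\dot\gamma$.

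### A. Stochastic Model

Define $G_m$ and $F_m$ by
$$G_mv=\operatorname{vec}\big(R_m^{-1/2}(\dot H_mAH_m^*+H_mA\dot H_m^*)R_m^{-1/2}\big),$$
$$F_m\begin{bmatrix}\operatorname{vec}X\\ s\end{bmatrix}=\operatorname{vec}\big(R_m^{-1/2}(H_mXH_m^*+sI)R_m^{-1/2}\big),$$
and stack them vertically into $G$ and $F$. We must minimize $\|Gv+Fy\|^2$ over $y=(\operatorname{vec}X,s)$ with $X$ Hermitian and $s$ real.

A skew-Hermitian part of $X$ or an imaginary part of $s$ adds a skew-Hermitian matrix to each Hermitian block, which cannot reduce its Frobenius norm. The constraint can thus be dropped, and least squares gives
$$C_s^{-1}=G^*G-G^*F(F^*F)^{-1}F^*G. \tag{3}$$
The right side is real because it is the Gram matrix of residuals made of Hermitian blocks. This is [1, (17)].

### B. Deterministic Model

Minimizing (2) sets the derivative of $\sigma^2$ to zero and leaves
$$v^TC_d^{-1}v=\frac2{\sigma^2}\min_{\dot\alpha}\|\dot H\alpha+H\dot\alpha\|^2=\frac2{\sigma^2}\|\Pi\dot H\alpha\|^2=\frac2{\sigma^2}\|\dot\Pi H\alpha\|^2. \tag{4}$$
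The last equality follows by differentiating $\Pi H=0$. Let $D_m$ have the columns $\partial h_m(\psi^q)/\partial\psi^q_p$. Then $\dot H_m\alpha_m=D_m\operatorname{diag}(\alpha_m\otimes\mathbf 1_P)v$, so
$$C_d^{-1}=\frac2{\sigma^2}\operatorname{Re}\sum_m(D_m^*\Pi_mD_m)\odot(\alpha_m\alpha_m^*\otimes\mathbf 1_{P\times P})^T, \tag{5}$$
where $\odot$ is the entrywise product. This is [1, (24)].

## IV. Maximum Likelihood Estimation

An estimator is *consistent* if its error tends to zero in probability. It is *efficient* if its error, multiplied by the inverse square root of the CRLB, converges in law to $\mathcal N(0,I)$.

If $\xi_n\Rightarrow\mathcal N(0,I)$ and $T_nT_n^T\to I$, then $T_n\xi_n\Rightarrow\mathcal N(0,I)$, as one sees along subsequences on which $T_n$ converges. Efficiency therefore passes to subvectors and is unaffected by linear changes of coordinates. From now on, derivatives and bounds for $\psi$ are taken in the coordinates $u$.

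**Theorem.** *Let Assumptions 1 and 3 hold, together with Assumption 2.1 or 2.2 according to the model.*

**(a)** *Stochastic model, $L$ fixed, $M\to\infty$. Under Assumption 4.1, $\hat\gamma\to\gamma_0$ almost surely, and $\hat\gamma$ is efficient.*

**(b)** *Stochastic model, $M$ fixed, $L\to\infty$. No estimator of $A$, and hence none of $\gamma$, is consistent for all $A_0$. Suppose also that Assumption 4.2 holds for almost every fixed $\alpha_0$, with $c$ depending on $\alpha_0$. Then no estimator of $\psi$ is efficient for all $A_0$, but $\hat\psi$ is consistent.*

**(c)** *Deterministic model, $L$ fixed, $M\to\infty$. Under Assumption 4.2, $\hat\psi\to\psi_0$ almost surely, but $\hat\psi$ is not efficient. The estimates $\hat\sigma^2$ and $\hat\alpha_m$ are inconsistent.*

**(d)** *Deterministic model, $L\to\infty$, $M$ arbitrary. Under Assumption 4.2, $\hat\psi\to\psi_0$ almost surely, $\hat\psi$ is efficient, and $\hat\sigma^2$ and each $\hat\alpha_m$ are consistent. If $M$ is fixed, the whole vector $\hat\gamma$ is efficient.*

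*In (a) and (d), the mean squared error (MSE) matrix of $\hat\psi$ lies between $1-o(1)$ and $1+o(1)$ times the CRLB. In (c), it is at least $1+c$ times the CRLB.*

In case (b), [1] asserts that $\hat\psi$ itself is inconsistent. That assertion is false in general, as the example in Section V shows.

The proof rests on the following lemma. "With overwhelming probability" (w.o.p.) means with probability $1-O(n^{-k})$ for every $k$.

**Lemma.** *Let $x$ be a circular complex Gaussian vector, possibly degenerate, of dimension $O(n)$, with $\|Ex\|^2=O(n)$ and $\|\operatorname{Cov}x\|=O(1)$. Let*
$$f(u)=x^*W(u)x+n\,w(u),$$
*where $W$ is Hermitian, $w$ is real, and both are regular on $U$.*

*(i) W.o.p., $\|x\|^2=O(n)$ and $\sup_U|f-Ef|=O(n^{2/3})$.*

*(ii) Put $K=\nabla^2Ef(0)$ and $\Sigma=\operatorname{Cov}\nabla f(0)$. Suppose that $\Sigma\succeq K$, that $\hat u$ minimizes $f$ over $U$ w.o.p., and that*
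$$Ef(u)-Ef(0)\ge cn\min(1,|u|^2)\quad\text{on }U. \tag{6}$$
*Then $K\succeq cnI$, $\hat u\to0$ almost surely, and*
$$V^{-1/2}\hat u\Rightarrow\mathcal N(0,I),\qquad V=K^{-1}\Sigma K^{-1}\succeq (c/n)I .$$
*If a subvector of $\hat u$ is bounded by $n^C$, its second-moment matrix is the corresponding block of $V$ plus $o(1/n)$.*

When $f$ is a Gaussian negative log-likelihood, $K$ and $\Sigma$ are the two standard expressions for $\mathcal I$, so (ii) gives efficiency.

The vector $x=r$ meets the lemma's hypotheses in the deterministic model, and in the stochastic model when $L$ is fixed. Both models use the residual energy $\Phi(\psi)=r^*\Pi(\psi)r$. Since $\operatorname{Tr}\Pi=nN-MQ$ for every $\psi$, its mean for given reflectivities is
$$E\Phi(\psi)=\|\Pi(\psi)\mu\|^2+\sigma_0^2(nN-MQ). \tag{7}$$

### A. Stochastic ML Estimator

The estimator minimizes $f_s(\gamma)=\log\det R+r^*R^{-1}r$. We have $R\succeq\sigma^2I$ and $R^{-1}\succeq\Pi/\sigma^2$, and each block $R_m$ has an eigenvalue of at least $\sigma^2+c\|A\|$. Hence
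$$f_s(\gamma)\ge nN\log\sigma^2+\frac{\Phi(\psi)}{\sigma^2}+M\log\Big(1+\frac{c\|A\|}{\sigma^2}\Big). \tag{8}$$
In particular, a minimizer exists whenever $\min_\Psi\Phi>0$.

*1) Large $M_tM_r$:* By (7) and Lemma (i), w.o.p. $\min_\Psi\Phi\ge cM$ and $f_s(\gamma_0)\le CM$. Dividing (8) by $M$ then confines $\hat\sigma^2$ to an interval $[c,C]$, and in turn gives $\|\hat A\|\le C$.

On this compact parameter set, $R^{-1}$ and $n^{-1}\log\det R$ are regular functions of $\gamma-\gamma_0$. The eigenvalues $\lambda_i$ of $R^{-1/2}R_0R^{-1/2}$ are bounded, so
$$Ef_s(\gamma)-Ef_s(\gamma_0)=\sum_i(\lambda_i-1-\log\lambda_i)\ge c\sum_i(\lambda_i-1)^2\ge c\|R-R_0\|_F^2. \tag{9}$$
Assumption 4.1 gives (6), and Lemma (ii) proves (a) with its MSE statement.

*2) Large $L_r$:* Let $\mathbb P_t$ be the law of the data when $A=A_0/t$, where $t\ge1$. The density of $\alpha\in\mathbb C^{MQ}$ under $A_0/t$ is at most $t^{MQ}$ times its density under $A_0$. Thus, for every $L$,
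$$\mathbb P_t\le t^{MQ}\,\mathbb P_1. \tag{10}$$
An estimator that converges to $A_0$ under $\mathbb P_1$ also converges to $A_0$ under $\mathbb P_2$, where the true value is $A_0/2$. This proves the first claim of (b).

For inefficiency, we show that
$$C_s^{-1}(A_0/t)\preceq (Cn/t)I,\qquad C_s^{-1}(A_0)\succeq cnI, \tag{11}$$
with constants independent of $t$. Let $|v|=1$, put $Y=R^{-1/2}\dot RR^{-1/2}$, and note that $T=R^{-1/2}H\mathbf A^{1/2}$ has norm at most one. With zero nuisance direction,
$$\|Y\|_F^2\le4\sigma^{-2}\|\dot H\mathbf A^{1/2}\|_F^2\le Cn\|A\| .$$
This is the first bound. With any nuisance direction,
$$\Pi YT=\sigma^{-1}\Pi\dot H\,\mathbf A(H^*R^{-1}H)\mathbf A^{1/2},\qquad H^*R^{-1}H=\big(\mathbf A+\sigma^2(H^*H)^{-1}\big)^{-1}.$$
At $A_0$ this gives $\|Y\|_F^2\ge c\|\Pi\dot H\|_F^2$. The last quantity is at least $cn$, by (4) and Assumption 4.2 for a single $\alpha_0$, on letting $u\to0$. This proves (11).

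Suppose an estimator $\tilde u$ were efficient under every $\mathbb P_t$. Apply (10) to the event $n|\tilde u|^2>t$, use (11), and let $n\to\infty$. The result is
$$\Pr(\chi^2_{PQ}>C)\le t^{MQ}\Pr(\chi^2_{PQ}>ct),$$
which is false for large $t$.

For consistency of $\hat\psi$, condition on $\alpha$, so that (7) and Lemma (i) apply. The matrix $R_0$ equals $\sigma_0^2I$ on the range of $\Pi_0$, and its other $MQ$ eigenvalues have order $L$. Hence, w.o.p.,
$$f_s(\gamma_0)=nN\log\sigma_0^2+\Phi(\psi_0)/\sigma_0^2+O(\log L)=nN\big(\log\sigma_0^2+1+o(1)\big).$$
Dropping the last term of (8) and minimizing over $\sigma^2$ gives
$$f_s(\hat\gamma)\ge nN\Big(\log\frac{\Phi(\hat\psi)}{nN}+1\Big).$$
Therefore $\Phi(\hat\psi)\le nN\sigma_0^2+o(n)$. By (7) and Lemma (i), $\|\Pi(\hat\psi)\mu\|^2=o(n)$, so Assumption 4.2 gives $\hat u\to0$. Averaging over $\alpha$ by dominated convergence completes (b).

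### B. Deterministic ML Estimator

The negative log-likelihood is, up to a constant,
$$f_d=nN\log\sigma^2+\|r-H\alpha\|^2/\sigma^2 .$$
Thus $\hat\psi$ minimizes $\Phi$, while $\hat\alpha=H^+(\hat\psi)r$ and $\hat\sigma^2=\Phi(\hat\psi)/(nN)$.

Apply the lemma to $f=\Phi/\sigma_0^2$. By (7), condition (6) is Assumption 4.2. By (7) and (4), $K=C_d^{-1}$. The variance formula (16) of Appendix A gives
$$v^T\Sigma v=\operatorname{var}\big(r^*\dot\Pi r/\sigma_0^2\big)=v^TKv+\|\dot\Pi\|_F^2 .$$
Define the symmetric matrix $B$ by $v^TBv=\|\dot\Pi\|_F^2$. However $n$ tends to infinity, the lemma shows that $\hat\psi\to\psi_0$ almost surely, and that $\hat u$ has asymptotic covariance and MSE
$$V=C_d+C_dBC_d. \tag{12}$$

The matrix $\dot\Pi$ has norm $O(|v|)$. Its rank is at most $2MQ$, because $I-\Pi$ has rank $MQ$. So $B\preceq CMI\preceq(C/L)K$. In the other direction,
$$\|\dot\Pi\mu\|^2\le\sum_m\|\dot\Pi_m\|_F^2\|\mu_m\|^2\le CL\|\dot\Pi\|_F^2,$$
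so $B\succeq(c/L)K$. Together,
$$(1+c/L)\,C_d\preceq V\preceq(1+C/L)\,C_d. \tag{13}$$

The nuisance estimates satisfy
$$\hat\sigma^2=\sigma_0^2\Big(1-\frac Q{LN}\Big)+o(1)\ \ \text{w.o.p.},\qquad \hat\alpha_m=\alpha_{0m}+H_m^+(\psi_0)e_m+o_P(1). \tag{14}$$
The first relation follows from (7) and Lemma (i). The second holds because $\sqrt L\,H_m^+$ is regular, $\hat u\to0$, and $E\|r_m\|^2=O(L)$. Its Gaussian term has covariance $\sigma_0^2(H_m^*H_m)^{-1}$, which lies between $(c/L)I$ and $(C/L)I$.

*1) Large $M_tM_r$:* For fixed $L$, (13) gives $\hat u^TC_d^{-1}\hat u\ge(1+c)\hat u^TV^{-1}\hat u$. The right side converges in law to $(1+c)\chi^2_{PQ}$, which rules out efficiency. The MSE statement follows from (13), and the errors in (14) do not vanish. This proves (c).

*2) Large $L_r$:* When $L\to\infty$, (13) gives efficiency of $\hat\psi$ and the MSE statement, and the errors in (14) vanish.

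It remains to prove joint efficiency for fixed $M$. W.o.p., $\|\hat\alpha\|\le C\|r\|/\sqrt L\le C$ and $\hat\sigma^2\in[c,C]$. On this set $f_d$ has the form required by the lemma, with $x=(r,\sqrt n)$ and coordinates $(u,\alpha-\alpha_0,\sigma^2-\sigma_0^2)$, because
$$r-H\alpha=[\,I,\ -H\alpha/\sqrt n\,]\,x .$$
With $\lambda=\sigma_0^2/\sigma^2$ and $\delta=\|H\alpha-\mu\|/\sqrt n$,
$$Ef_d(\gamma)-Ef_d(\gamma_0)=nN(\lambda-1-\log\lambda)+n\delta^2/\sigma^2 .$$
Assumption 4.2 gives $\delta\ge c\min(1,|u|)$. Assumption 3 then gives
$$c\|\alpha-\alpha_0\|\le\|H(\alpha-\alpha_0)\|/\sqrt n\le\delta+C\min(1,|u|)\le C\delta .$$
So (6) holds, and Lemma (ii) completes (d). ∎

## V. Example: Uniform Linear Arrays

This section is not needed for the theorem. It checks the long-array assumptions for half-wavelength linear arrays in the far-field model of [1].

Fix $M$, write $\psi^q=(p,s)$ for position and velocity, and let
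$$a_m=\big(e^{j\pi i\nu_m(p)}\big)_{i=-(L-1)/2}^{(L-1)/2},$$
where $\nu_m$ is the sine of the bearing. Let $\Psi$ be a product of compact convex gates, one per target. On each gate, suppose that $\nu_m$ and $b_m$ are independent of $L$ and three times continuously differentiable, with $|\nu_m|<1$ and $b_m\ne0$. Suppose that each $\nu_m$ maps different gates to disjoint sets.

For a given target, put $\delta_m=\nu_m(p)-\nu_m(p_0)$. Let $\rho_m$ be the modulus of the normalized inner product of $b_m(\psi^q)$ and $b_m(\psi_0^q)$. Assume that on each gate
$$\sum_m\delta_m^2\ge c|p-p_0|^2,\qquad \sum_m(\delta_m^2+1-\rho_m^2)\ge c|s-s_0|^2. \tag{15}$$
That is, the bearings determine the position, and the waveforms then determine the velocity. Appendix B shows that Assumptions 3 and 4.2 hold with $u^q=(L(p-p_0),\,s-s_0)$, for every fixed $\alpha_0$ with no zero entry.

In particular, take one target of known velocity in a small gate. Take two receivers that are not collinear with it and do not see it at endfire. The two bearing gradients are independent, so (15) holds. By part (b), the stochastic ML position estimate is consistent with only two paths, contrary to the assertion in [1].

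## VI. Conclusions

Under explicit smoothness and identifiability conditions, one lemma on Gaussian quadratic forms gives the consistency and efficiency results of [1], together with convergence of the normalized MSE. In the deterministic model the relative loss has order $1/L_r$ for any number of paths. In the stochastic model with finitely many paths, long arrays give consistent target estimates. They do not give efficiency, or a consistent estimate of the reflectivity covariance, for all values of that covariance.

## Appendix A: Proof of the Lemma

Let $\eta=Ex$ and $R=\operatorname{Cov}x$. First fix a Hermitian $W$ with $\|W\|=O(1)$, and put $z=x^*Wx-E\,x^*Wx$. Diagonalizing $R^{1/2}WR^{1/2}$ gives, in law,
$$z=\sum_i\Big(\lambda_i(|\xi_i|^2-1)+2\operatorname{Re}(\bar\beta_i\xi_i)\Big).$$
Here the $\xi_i$ are independent $\mathcal{CN}(0,1)$, $\lambda_i=O(1)$, and $\sum|\beta_i|^2=\|R^{1/2}W\eta\|^2=O(n)$. Completing the square in each Gaussian integral gives, for $|t|\le c$,
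$$\log Ee^{tz}=\sum_i\Big(-\log(1-t\lambda_i)-t\lambda_i+\frac{t^2|\beta_i|^2}{1-t\lambda_i}\Big).$$
Expanding at $t=0$ yields
$$\operatorname{var}z=\|R^{1/2}WR^{1/2}\|_F^2+2\|R^{1/2}W\eta\|^2=O(n), \tag{16}$$
$$\log Ee^{tz}=\tfrac12t^2\operatorname{var}z+O(n|t|^3). \tag{17}$$
Markov's inequality with $t=\pm n^{-1/2}$ gives
$$\Pr(|z|>n^{2/3})\le Ce^{-n^{1/6}}. \tag{18}$$

*Part (i).* Taking $W=I$ shows that $\|x\|^2=O(n)$ w.o.p. Cover $U$ by polynomially many cubes of side $n^{-C-1}$, and choose a point of $U$ in each. By (18) and a union bound, $|f-Ef|\le n^{2/3}$ at all chosen points w.o.p. Within a cube, the Lipschitz bound lets $f-Ef$ vary by only $O((\|x\|^2+n)/n)=O(1)$.

*Part (ii).* Put $g=\nabla f(0)$. Condition (6) gives $Eg=0$ and $K\succeq cnI$. By (16) and the hypothesis, $K\preceq\Sigma\preceq CnI$. All eigenvalues of $V$ therefore have order $1/n$.

The following statements hold w.o.p. Since $f(\hat u)\le f(0)$, part (i) and (6) give $\hat u=O(n^{-1/6})$, so $\hat u$ is an interior point. By (18), both $g$ and $\nabla^2f(0)-K$ are $O(n^{2/3})$. The third derivatives of $f$ near zero are $O(n)$. Taylor's formula gives
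$$0=\nabla f(\hat u)=g+K\hat u+O\big(n^{2/3}|\hat u|+n|\hat u|^2\big).$$
The remainder is $o(n|\hat u|)$, so $\hat u=O(|g|/n)=O(n^{-1/3})$. Substituting this back gives
$$\hat u=-K^{-1}g+O(n^{-2/3}). \tag{19}$$

The exceptional probabilities are summable, so $\hat u\to0$ almost surely by the Borel–Cantelli lemma.

For fixed $v$, the variable $z=-\sqrt n\,v^TV^{-1/2}K^{-1}g$ is a centered quadratic form with a bounded matrix and variance $n|v|^2$. By (17), $Ee^{z/\sqrt n}\to e^{|v|^2/2}$. Convergence of moment generating functions gives $-V^{-1/2}K^{-1}g\Rightarrow\mathcal N(0,I)$, and (19) transfers this limit to $V^{-1/2}\hat u$.

Finally, let $\Delta$ be the part of $\hat u+K^{-1}g$ corresponding to a subvector of $\hat u$ bounded by $n^C$. By (17), $E|\Delta|^4$ grows at most polynomially. Use (19) on the good event and the Cauchy–Schwarz inequality on its complement to get $E|\Delta|^2=O(n^{-4/3})$. Since $K^{-1}g$ has mean zero and covariance $V=O(1/n)$, the second-moment claim follows. ∎

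## Appendix B: Verification of the Example

The $u$-derivatives of $L\nu_m$ and $b_m$ of orders one to three are bounded, so $H/\sqrt L$ is regular. Two array responses whose values of $\nu_m$ differ by $\delta$ have normalized inner product
$$\kappa(\delta)=\frac{\sin(\pi L\delta/2)}{L\sin(\pi\delta/2)} .$$

Consider the Gram matrix of $L^{-1/2}[H_m(\psi),H_m(\psi_0)]$. In entries that pair different targets, $\delta$ stays away from $0$ and $\pm2$. These entries and their first two $u$-derivatives are therefore $O(1/L)$. This proves $H^*H\succeq cLI$.

The quantity $\|\Pi_m\mu_m\|^2/L$ is a smooth function of this Gram matrix. Deleting the cross-target entries changes it and its first two derivatives by $O(1/L)$, and turns it into
$$\sum_q|\alpha_{0m}^q|^2\,\|b_m(\psi_0^q)\|^2\,\big(1-\kappa(\delta_m)^2\rho_m^2\big),$$
with $\delta_m,\rho_m$ evaluated for target $q$. Both functions are nonnegative and vanish at $u=0$. Their difference thus has zero value and gradient there, and is $O(\min(1,|u|^2)/L)$.

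Next, $1-\kappa(\delta)^2\ge c\min(1,L^2\delta^2)$. For $|\delta|\le1/L$ this follows from
$$1-\kappa(\delta)^2=2L^{-2}\sum_{i,i'}\sin^2\big(\pi(i-i')\delta/2\big).$$
For $1/L\le|\delta|\le2-1/L$ it follows from $|\kappa|\le1/(L\sin(\pi/(2L)))\le2^{-1/2}$.

Finally, $2(1-\kappa^2\rho^2)\ge(1-\kappa^2)+(1-\rho^2)$ and $\min(1,L^2\delta^2)\ge\delta^2/4$. With (15), these give
$$\sum_m\big(1-\kappa(\delta_m)^2\rho_m^2\big)\ge c\min(1,|u^q|^2).$$
Summing over $q$ proves Assumption 4.2. ∎
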